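# An inverse Gaussian bound for estimation in the sub-fractional Vasicek model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well the mean-reversion parameter $\beta$ of the sub-fractional Vasicek model, with known Hurst index $H\in(\frac12,1)$, can be estimated from a continuous record on $[0,T]$. When the process is known to start at its long-term level, the whole record can be generated from one inverse Gaussian observation without knowledge of $\beta$. This gives a lower bound on the risk for every $T$ and every nonnegative loss, and the bound is attained within a factor 25. No such generation is possible for fractional noise with $H\ne\frac12$ or sub-fractional noise with $H<\frac12$. For any initial value, with both drift parameters unknown in a compact rectangle of the open positive quadrant, we also find exact minimax constants for moments of growing order. The absolute moments of the normalized maximum likelihood error match the Gaussian ones up to order $o(T^{1/3})$. No estimator matches these values up to order $cT^{1/3}$ uniformly on the rectangle.

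**Keywords and phrases:** Sub-fractional Vasicek model; comparison of experiments; inverse Gaussian distribution; minimax lower bound; convergence of moments.

**MSC 2020:** Primary 62M09, Secondary 62B15, 60G22.

## 1 Introduction

Likelihood inference for mean-reverting processes with long memory is best understood when the noise is a fractional Brownian motion (fBm). For the fractional Ornstein-Uhlenbeck process, Kleptsyna and Le Breton [10] computed the Laplace transform of the observed information, and Bercu et al. [1] obtained sharp large deviations for the maximum likelihood estimator (MLE). Liu et al. [13] proved local asymptotic normality for ergodic equations driven by fBm, which gives asymptotic lower bounds for a fixed loss. Chigansky and Kleptsyna [5] proved convergence of each fixed moment of the MLE for mixed fractional noise. The fractional Vasicek model is treated by Lohvinenko and Ralchenko [14] and Tanaka et al. [17]. Douissi [6] recently gave normal approximation bounds for its moment estimators.

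Less is known for the sub-fractional Vasicek model
$$dX_t=(\alpha-\beta X_t)\,dt+d\zeta_t,\qquad X_0=x_0,\qquad 0\le t\le T,\tag{1.1}$$
where $\zeta$ is the sub-fractional Brownian motion (sub-fBm) of Bojdecki et al. [4]. Xiao et al. [19] studied least squares estimators. Prakasa Rao [15] obtained a Berry-Esseen bound for the MLE in the Ornstein-Uhlenbeck case, assuming concentration of the observed information. In [16] he derived the joint MLE for (1.1), but left its limit law open because of the form of the kernel in the likelihood. Theorem 4.1 of [16] treats instead the MLE of $\beta$ based on the centered process, which is observable when $\alpha/\beta$ is known to equal $x_0$. Under assumptions on the observed information, it states asymptotic normality and convergence of every fixed moment.

We ask how far these results on $\beta$ can be improved by any estimator. For known $H\in(\frac12,1)$ we give two answers.

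The first holds for every $T$, when $\alpha/\beta$ is known to equal $x_0$. Let $\tau$ be the time at which a Brownian motion with drift $\beta$ first reaches $T/2$. We show that $\tau$ is at least as informative as the record, in the sense of Blackwell [2]. Conversely, the risk of any procedure based on $\tau$ can be matched within a factor 25 from the observed information alone (Theorem 4.1). The factor does not depend on $H$, $T$, $\beta$ or the loss, so the result also determines exponentially small risks up to a constant. The level $T/2$ is optimal and the factor cannot be less than $\sqrt2$. The domination fails for fBm with $H\neq\frac12$ (Theorem 4.3).

The second answer allows any $x_0$, with $(\alpha,\beta)$ unknown in a rectangle $[\alpha_1,\alpha_2]\times[\beta_1,\beta_2]\subset(0,\infty)^2$. Divide the $p$-th absolute moment of the error by that of $N(0,2\beta/T)$. Take the largest such ratio over the rectangle and over even $p\le cT^{1/3}$. As $T\to\infty$ it tends to
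$$\cosh\sqrt{c^3/(2\beta_1)}\quad\text{for the joint MLE},\qquad \cosh\sqrt{c^3/(32\beta_1)}\quad\text{for the best estimator}.$$
For a single order $p\sim c\sqrt T$, the minimax ratio tends to $\exp\{3c^2/(4\beta_1)\}$ (Theorems 5.2 and 5.3).

Both answers rest on the observation that, after a change of variables, the kernel in the likelihood is a positive definite Legendre function. Two further ideas are borrowed. Observing a process up to a linear boundary, so as to obtain a non-curved exponential family, comes from sequential analysis (cf. Küchler and Sørensen [11]). Section 5 uses Cramér's change of measure and the Bayesian method for lower bounds (cf. Ibragimov and Has'minskii [9]). The closest result to Section 5 that we know is that of Ermakov [8], who gave sharp lower bounds for independent observations in the zone where moderate deviations are still Gaussian. Our constants concern the edge of that zone and beyond.

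## 2 Sub-fractional Brownian motion

A sub-fBm is a continuous centered Gaussian process with covariance
$$s^{2H}+t^{2H}-\tfrac12\big[(s+t)^{2H}+|s-t|^{2H}\big].$$
Unless stated otherwise, $h=H-\frac12\in(0,\frac12)$. We use the representation of Dzhaparidze and van Zanten [7] (cf. Tudor [18]). There are a constant $c_H>0$ and a standard Brownian motion $W$, with the same filtration as $\zeta$, such that
$$\zeta_t=\int_0^tn(t,s)\,dW_s,\qquad n(t,s)=c_H\,s^{1-h}\int_s^t(x^2-s^2)^{h-1}dx.\tag{2.1}$$
For $u>0$, a beta integral gives
$$\int_0^tn(t,s)s^{u-1}ds=A(u)t^{u+h},\qquad A(u)=\frac{c_H\Gamma(h)}{2(u+h)}\,\frac{\Gamma(\frac{u+1-h}2)}{\Gamma(\frac{u+1+h}2)}.\tag{2.2}$$
In particular $g(t)=t^{-h}/A(1-h)$ satisfies $\int_0^tn(t,s)g(s)\,ds=t$. Define
$$k(x)=\frac2\pi\int_0^{\pi/2}\big(x^{-1}\cos^2\phi+x\sin^2\phi\big)^{-h}d\phi,\qquad x>0.\tag{2.3}$$
This is Laplace's integral for the Legendre function $P_{-h}((x+x^{-1})/2)$.

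**Lemma 2.1:** *(i) For $0<s<t$,*
$$\int_s^tn(t,r)k(s/r)\,dr=\int_s^tn(r,s)\,dr.$$
*(ii) There is a continuously differentiable curve $\{v_t,\ t>0\}$ of unit vectors in a real separable Hilbert space such that*
$$\langle v_s,v_t\rangle=k(s/t),\qquad \|v_t'\|^2=\frac{h(1-h)}{2t^2}\le\frac1{8t^2}.$$

**Proof:** For $x<1$, the substitution $y^2=\cos^2\phi+x^2\sin^2\phi$ gives
$$k(x)=\frac2\pi\int_x^1\frac{(x/y)^h}{\sqrt{1-(x/y)^2}}\;\frac{y^{1-h}}{\sqrt{1-y^2}}\,\frac{dy}y.$$
This is a multiplicative convolution. Hence, with $J(z)=\Gamma(z)/\Gamma(z+\frac12)$,
$$\hat k(u):=\int_0^1k(x)x^{u-1}dx=\frac12J\Big(\frac{u+h}2\Big)J\Big(\frac{u+1-h}2\Big),\qquad \operatorname{Re}u>-h.$$
Comparison with (2.2) shows that $\hat k(u)A(u+1)=A(u)/(u+h+1)$. So the two sides of (i) have the same integral against $s^{u-1}$ on $(0,t)$ for every $u>0$. This proves (i).

The function $r\mapsto k(e^{r})$ is smooth, even and integrable. At zero it equals 1 and has second derivative $-h(1-h)/2$. Its Fourier transform at $y$ is $2\operatorname{Re}\hat k(iy)$. Put $z=(h+iy)/2$. The reflection formula gives $J(z)=J(\frac12-z)\cot\pi z$, so
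$$2\operatorname{Re}\hat k(iy)=|J(\tfrac12-z)|^2\operatorname{Re}\cot\pi z=|J(\tfrac12-z)|^2\,\frac{\sin\pi h}{\cosh\pi y-\cos\pi h}>0.$$
Thus $k(e^r)$ is the covariance of a stationary process that is smooth in mean square. Let $v_t$ be the value of this process at time $\log t$. ∎

## 3 Sub-fractional Vasicek model

Put $m=\alpha/\beta-x_0$, so that the drift in (1.1) is $-\beta(X_t-x_0-m)$. For $m\in\mathbb R$ and $\beta\ge0$, let $P_{m,\beta}$ be the law of the record. Write $P_0$ when $\beta=0$. Consider the linear system, started from zero,
$$d\Xi_t=v_t\,dY_t,\qquad dY_t=-\beta q_t\,dt+dW_t,\tag{3.1}$$
where
$$Q_t=\langle v_t,\Xi_t\rangle=\int_0^tk(s/t)\,dY_s,\qquad q_t=Q_t-mg(t).$$
Its solution is Gaussian. Define
$$B=\int_0^Tq_t^2\,dt,\qquad D=\frac12\|\Xi_T\|^2-m\int_0^Tg\,dY.\tag{3.2}$$

**Theorem 3.1:** *The paths of $X$ and $Y$ on $[0,T]$ determine each other through maps that do not depend on $(m,\beta)$, and*
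$$\frac{dP_{m,\beta}}{dP_0}=\exp\Big\{\beta\Big(\frac T2-D\Big)-\frac{\beta^2}2B\Big\}.\tag{3.3}$$

**Proof:** Set $X_t=x_0+\int_0^tn(t,s)\,dY_s$. Lemma 2.1(i) and the stochastic Fubini theorem give
$$\int_0^tn(t,r)Q_r\,dr=\int_0^t(X_r-x_0)\,dr.$$
By (2.1) and the choice of $g$, the process $X$ therefore solves (1.1).

The drift of $Y$ is almost surely square integrable, both under the law of $Y$ and under Wiener measure. So these laws are equivalent, with density $\exp\{-\beta\int_0^Tq\,dY-\beta^2B/2\}$ ([12], Theorem 7.7). Under Wiener measure $X$ determines $Y$ by (2.1), and equivalence extends this to all parameters. Finally, Itô's formula gives $\|\Xi_T\|^2=2\int_0^TQ\,dY+T$, so that $\int_0^Tq\,dY=D-T/2$. ∎

In the notation of [16], $dM^H_t=g\,dW_t$ and $P_H=x_0+Q/g$. For $m=0$, the variable $B$ is the observed information in Theorem 4.1 of that paper. The last line of the proof also gives
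$$N:=\int_0^Tq\,dW=D-\frac T2+\beta B,\qquad EN=0,\qquad EN^2=EB.\tag{3.4}$$

Let $V$ be the Volterra operator $Vf(t)=\int_0^tk(s/t)f(s)\,ds$ on $L^2(0,T)$. By Lemma 2.1(ii),
$$2\langle Vf,f\rangle=\Big\|\int_0^Tv_tf(t)\,dt\Big\|^2,\qquad\text{so}\qquad \|f+\beta Vf\|^2\ge\|f\|^2+\beta^2\|Vf\|^2.\tag{3.5}$$

**Lemma 3.2:** *Let $\beta>0$. Under $P_{m,\beta}$:*

*(i) The covariance operator of $q$ in $L^2(0,T)$ has norm at most $\beta^{-2}$, and $\operatorname{Var}\int_0^Tf\,dY\le\|f\|^2$ for $f\in L^2(0,T)$.*

*(ii) The covariance operator $\Sigma_T$ of $\Xi_T$ satisfies $\|\Sigma_T\|\le1/(2\beta)$ and $\operatorname{tr}\Sigma_T\le3/(2\beta)$. Moreover $2\beta\operatorname{Var}Q_T\to1$ as $\beta T\to\infty$.*

**Proof:** By (3.1), the centered parts of $q$ and $dY$ are the images of the white noise $dW$ under $V(I+\beta V)^{-1}$ and $(I+\beta V)^{-1}$. By (3.5) these operators have norms at most $1/\beta$ and 1. This proves (i).

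Let $\Pi_t$ be the orthogonal projection onto $v_t$, and let $\Phi_t'=-\beta\Pi_t\Phi_t$ with $\Phi_0=I$. Then $\|\Phi_t\|\le1$. Both $\Sigma_t$ and $(I-\Phi_t\Phi_t^*)/(2\beta)$ solve
$$\Sigma'=\Pi-\beta(\Pi\Sigma+\Sigma\Pi),\qquad\Sigma_0=0,$$
so they are equal. This gives the norm bound. Put $y(t)=\|\Phi_t^*v_t\|^2\le1$. Then
$$(\operatorname{tr}\Sigma_t)'=1-2\beta\operatorname{Var}Q_t=y(t).$$
Since $(\Phi_t^*v_t)'=-\beta\Phi_t^*v_t+\Phi_t^*v_t'$, we have
$$y'\le-2\beta y+2\sqrt y\,\|v_t'\|\le-\frac{3\beta}2y+\frac1{4\beta t^2}.$$
Integration from $t_0=1/(2\beta)$ gives $\int_{t_0}^\infty y\le1/\beta$, and hence $\int_0^\infty y\le3/(2\beta)$. The same inequality on $[T/2,T]$ gives $y(T)\le e^{-3\beta T/4}+(\beta T)^{-2}$. ∎

## 4 An inverse Gaussian bound

In this section $m=0$, and we write $P_\beta=P_{0,\beta}$. Then $D=\frac12\|\Xi_T\|^2$ is almost surely positive. By (3.4) and Lemma 3.2, for $\beta>0$,
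$$E_\beta D\le\frac3{4\beta},\qquad \frac T{2\beta}-\frac3{4\beta^2}\le E_\beta B<\frac T{2\beta}.\tag{4.1}$$

For $\beta\ge0$ and $\ell>0$, let $G_{\beta,\ell}$ be the law of the first passage time at level $\ell$ of a Brownian motion with drift $\beta$. Its density is
$$\frac{\ell}{\sqrt{2\pi s^3}}\exp\Big\{-\frac{(\ell-\beta s)^2}{2s}\Big\},\qquad s>0.$$
Writing $\mathrm{KL}$ for the Kullback-Leibler divergence, we have
$$\frac{dG_{\beta,\ell}}{dG_{0,\ell}}(s)=e^{\beta\ell-\beta^2s/2},\qquad \mathrm{KL}(G_{\beta,\ell}\,|\,G_{\gamma,\ell})=\frac{(\beta-\gamma)^2\ell}{2\beta}\quad(\beta>0).\tag{4.2}$$
Put $G_\beta=G_{\beta,T/2}$. We denote by $PK$ the image of a law $P$ under a Markov kernel $K$.

**Theorem 4.1:** *Let $H\in(\frac12,1)$, $T>0$ and $m=0$. There are Markov kernels $K_1,K_2$ and a function $\psi$, none depending on $\beta$, such that:*

*(i) $P_\beta=G_\beta K_1$ for every $\beta\ge0$;*

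*(ii) $P_\beta(\psi(B)\in A)\le25\,G_\beta(A)$ for every $\beta\ge0$ and every Borel set $A$;*

*(iii) $\sup_A|P_\beta K_2(A)-G_\beta(A)|\le5/\sqrt{\beta T}$ for every $\beta>0$.*

**Proof:** (i) Given the record, draw $S$ from $G_{\beta,D}$ and put $\tau=B+S$. Let $\bar P_\beta$ be the joint law of the record and $S$. By (3.3) and (4.2),
$$\frac{d\bar P_\beta}{d\bar P_0}=e^{\beta(T/2-D)-\beta^2B/2}\,e^{\beta D-\beta^2S/2}=e^{\beta T/2-\beta^2\tau/2}.$$
Integration gives $\bar E_0e^{-\beta^2\tau/2}=e^{-\beta T/2}$ for all $\beta\geq0$. So $\tau$ has law $G_0$ under $\bar P_0$, and therefore law $G_\beta$ under $\bar P_\beta$. The density is a function of $\tau$ alone, so the conditional law of the record given $\tau$ does not depend on $\beta$. This conditional law is $K_1$.

(ii) The eigenvalues of $\beta\Sigma_T$ lie in $[0,\frac12]$ and have sum at most $\frac32$. Since $1-x\ge4^{-x}$ on $[0,\frac12]$, (3.3) gives, for all $\beta>0$,
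$$e^{\beta T/2}E_0e^{-\beta^2B/2}=E_\beta e^{\beta D}=\det(I-\beta\Sigma_T)^{-1/2}\le\sqrt8.\tag{4.3}$$

We turn this into a bound on distribution functions. Let $Z$ be standard normal, and put
$$F(x)=P_0(B\le x),\qquad F_0(x)=G_0((0,x])=P\big(|Z|\ge T/(2\sqrt x)\big).$$
Then $F\ge F_0$, because $B\le\tau$. Gaussian measures are log-concave [3], so $r\mapsto\log P_0(\|Q\|\le r)$ is concave and nondecreasing. Composing with $\sqrt x$ shows that $F$ is log-concave. So is $F_0$, since the logarithm of the normal tail is concave and decreasing and $x^{-1/2}$ is convex.

Fix $x>0$ and set
$$a=\frac{F(x)}{F_0(x)},\qquad\lambda=\frac{F_0'(x)}{F_0(x)},\qquad u(y)=e^{-\lambda y}F(y),\qquad u_0(y)=e^{-\lambda y}F_0(y).$$
The function $u_0$ is largest at $x$. Hence, for all $y>0$,
$$u\Big(\frac{2x+y}3\Big)\ge u(x)^{2/3}u(y)^{1/3}\ge a^{2/3}u_0(x)^{2/3}u_0(y)^{1/3}\ge a^{2/3}u_0(y).$$
Integration in $y$ gives $3\int u\ge a^{2/3}\int u_0$. On the other hand, (4.3) with $\beta=\sqrt{2\lambda}$ says that $\int u\le\sqrt8\int u_0$. Thus $a\le(3\sqrt8)^{3/2}<25$, and $F\le25F_0$ everywhere.

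Define $\psi=F_0^{-1}(F/25)$, so that $\psi(x)\le x$. Under $P_0$ the variable $F(B)$ is uniform, so the law of $\psi(B)$ is at most $25G_0$. Since $D\ge0$ and $B\ge\psi(B)$,
$$P_\beta(\psi(B)\in A)\le E_0\big[1_A(\psi(B))\,e^{\beta T/2-\beta^2\psi(B)/2}\big]\le25\,G_\beta(A).$$

(iii) Let $K_2$ draw $S'$ from $G_{\check\beta,D}$, where $\check\beta=T/(2B)$, and return $B+S'$. Put
$$\eta=\frac{2\beta B}T-1=\frac{2(N-D)}T,$$
so that $\check\beta=\beta/(1+\eta)$. Given the record, Pinsker's inequality and (4.2) bound the total variation distance between the laws of $S$ and $S'$ by $\frac12|\check\beta-\beta|\sqrt{D/\beta}$. This is at most $|\eta|\sqrt{\beta D}$ if $|\eta|\le\frac12$. Otherwise the distance is at most $1\le2|\eta|$. By the Cauchy-Schwarz inequality and (4.1), its mean is at most $\sqrt{19/4}\,\|\eta\|_2$.

As $\Xi_T$ is centered Gaussian, $\|D\|_2\le\sqrt3\,E_\beta D$. So (3.4) and (4.1) give
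$$\|\eta\|_2\le\sqrt{\frac2{\beta T}}+\frac{3\sqrt3}{2\beta T}.\tag{4.4}$$
For $\beta T\ge25$ this is at most $2/\sqrt{\beta T}$, and (iii) follows. For $\beta T<25$ the assertion is trivial. ∎

**Corollary 4.2:** *Take any decision problem about $\beta$ with a nonnegative loss, allowing randomized procedures. Let $\mathcal R$ and $\mathcal R_G$ be the minimax risks over a set $\mathcal B\subset[0,\infty)$ in the families $\{P_\beta\}$ and $\{G_\beta\}$. Then, for every $T>0$,*
$$\mathcal R_G\le\mathcal R\le25\,\mathcal R_G.$$
*The same holds for Bayes risks. If $x_0>0$ and $\mathcal B\subset(0,\infty)$, then $\mathcal R_G$ is also a lower bound for the minimax risk in (1.1) over $\alpha>0$, $\beta\in\mathcal B$.*

**Proof:** Composition with $K_1$ turns a procedure based on the record into one based on $\tau$ with the same risk function. Applying a procedure based on $\tau$ to $\psi(B)$ multiplies its risk by at most 25 at every $\beta$. For the last statement, restrict (1.1) to the line $\alpha=\beta x_0$. ∎

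**Remarks:** As an example, the least sum of error probabilities for testing $\beta$ against $\gamma>\beta$ lies between $\pi_T$ and $25\pi_T$, where
$$\pi_T=G_\beta\big((0,\tfrac T{\beta+\gamma}]\big)+G_\gamma\big((\tfrac T{\beta+\gamma},\infty)\big).$$
This number is exponentially small in $T$, so an additive normal approximation says nothing about it. The proof of the corollary also shows that using only $B$, and discarding the stochastic integral in the MLE, need cost no more than a factor 25. Finally, (4.4) shows that the convergence of $B/T$ assumed in Theorem 4.1 of [16] holds, with limit $1/(2\beta)$.

**Theorem 4.3:** *Fix $T>0$ and $m=0$, and let $K$ denote a Markov kernel.*

*(i) If $P_\beta=G_{\beta,\ell}K$ for all $\beta\ge0$, then $\ell\ge T/2$.*

*(ii) If $P_\beta K\le C\,G_\beta$ for all $\beta\ge0$, then $C\ge\sqrt2$.*

*(iii) Replace $\zeta$ by an fBm with $H\ne\frac12$, or by a sub-fBm with $H<\frac12$. Then there are no $\ell$ and $K$ such that $P_\beta=G_{\beta,\ell}K$ for all $\beta>0$.*

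**Proof:** (i) A kernel does not increase the divergence. So (4.1) and (4.2) give
$$\frac{\beta T}4-\frac38\le\frac{\beta^2}2E_\beta B=\mathrm{KL}(P_\beta\,|\,P_0)\le\frac{\beta\ell}2.$$
Let $\beta\to\infty$.

(ii) Fix $\gamma>0$ and $s\in(0,1)$, and put $\beta=\gamma/\sqrt s$. By (3.3) and (4.2),
$$\int dP_\beta^{\,s}\,dP_0^{1-s}=E_\gamma e^{(1-\sqrt s)\gamma D}\int dG_\beta^{\,s}\,dG_0^{1-s}.$$
A kernel does not decrease the Hellinger integral on the left. Hence $C\ge E_\gamma e^{(1-\sqrt s)\gamma D}$. Letting $s\to0$ and using $D\ge Q_T^2/2$, we get $C\ge(1-\gamma\operatorname{Var}_\gamma Q_T)^{-1/2}$. By Lemma 3.2 this tends to $\sqrt2$ as $\gamma\to\infty$.

(iii) Suppose that $\ell$ and $K$ exist. By (4.2), $P_\beta\le e^{(\beta-\gamma)\ell}P_\gamma$ for $\beta>\gamma>0$. Comparing Gaussian tails, we see that the variance of every finite linear combination of the variables
$$X_t-x_0=\zeta_t-\beta\int_0^te^{-\beta(t-s)}\zeta_s\,ds$$
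is nonincreasing in $\beta$. Let $\mathcal C\ge0$ be the covariance function of the noise. Differentiation at $\beta=0$ shows that
$$\mathcal L(s,t)=\int_0^s\mathcal C(r,t)\,dr+\int_0^t\mathcal C(s,r)\,dr$$
is nonnegative definite on $[0,T]^2$.

By self-similarity, $\mathcal L(s,s)$ is a positive multiple of $s^{2H+1}$. As $s\to0$, uniformly for $r\in[T/2,T]$,
$$\mathcal C(s,r)=s^{2H}+O(s^2)\ \text{ for sub-fBm},\qquad \mathcal C(s,r)=\tfrac12s^{2H}+Hr^{2H-1}s+O(s^2)\ \text{ for fBm}.$$
In the stated cases it follows that $\mathcal L(s,T)\ge cs^{\min(2H,1)}$ for small $s$, with $c>0$. Thus $\mathcal L(s,T)^2/\mathcal L(s,s)\to\infty$. This contradicts $\mathcal L(s,T)^2\le\mathcal L(s,s)\mathcal L(T,T)$. ∎

## 5 Moments of growing order

Now let $x_0$ be arbitrary, and let $\theta=(\alpha,\beta)$ be unknown in
$$\Theta=[\alpha_1,\alpha_2]\times[\beta_1,\beta_2],\qquad 0<\alpha_1<\alpha_2,\quad0<\beta_1<\beta_2.$$
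Let $\tilde\beta_T$ be the joint MLE of $\beta$ in Theorem 3.3 of [16], obtained by maximizing the likelihood over $(\alpha,\beta)\in\mathbb R^2$. Put $g_1=g/\|g\|_{L^2(0,T)}$, $\rho=\int_0^Tqg_1\,dt$ and $\omega=\int_0^Tg_1\,dW$. The likelihood equations give
$$\tilde\beta_T-\beta=-\tilde N/\tilde B,\qquad\tilde N=N-\rho\omega,\qquad\tilde B=B-\rho^2.\tag{5.1}$$

**Lemma 5.1:** *The following hold for large $T$, uniformly for $(m,\beta)$ in a compact subset of $\mathbb R\times(0,\infty)$, with constants $c,C>0$.*

*(i) $E|D|\le CT^{1/2-h}$. The variables $\rho$ and $\omega$ are Gaussian with bounded means and variances.*

*(ii) Each of $N$, $\tilde N$, $B-T/(2\beta)$ and $\tilde B-T/(2\beta)$ exceeds $x\sqrt T$ in absolute value with probability at most $C\exp\{-c\min(x^2,x\sqrt T)\}$, for all $x>0$.*

*(iii) $\|\tilde\beta_T-\beta\|_l\le Cl/\sqrt T$ for $1\le l\le cT$.*

**Proof:** (i) The function $w=-\beta Eq$ solves $w+\beta Vw=\beta mg$, and $E\Xi_t=\int_0^tv_sw(s)\,ds$. By (3.5) on $(0,t)$, the norms of $w$ and $Vw$ in $L^2(0,t)$ are at most $Ct^{1/2-h}$, and so is $\|E\Xi_t\|$. Differentiating $w=\beta mg-\beta\langle v_t,E\Xi_t\rangle$, we obtain
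$$w'+\beta w=\beta mg'-\beta\langle v_t',E\Xi_t\rangle=O(t^{-1/2-h}),\qquad t\ge1.$$
The right side is square integrable and $w(1)$ is bounded. Hence $\|w\|_{L^2(0,\infty)}\le C$. It follows that $\|E\Xi_T\|^2=2\langle Vw,w\rangle$ and $E\int_0^Tg\,dY=\langle g,w\rangle$ are both $O(T^{1/2-h})$. Together with Lemma 3.2, this proves (i).

(ii) By (3.4) and (i), $EB=T/(2\beta)+o(\sqrt T)$. Gaussian concentration [3] for $\|q\|=\sqrt B$, with Lemma 3.2(i), gives
$$P\big(|\sqrt B-\sqrt{T/(2\beta)}|>x\big)\le Ce^{-cx^2}.$$
This proves the bound for $B$. For $N$, use the martingale inequality $P(|N|>y,\ B\le b)\le2e^{-y^2/(2b)}$ with $y=x\sqrt T$ and $b=T/(2\beta)+x\sqrt T$. By (i), the corrections $\rho\omega$ and $\rho^2$ have exponential tails, which gives the other two bounds.

(iii) The variable $\tilde B$ is the squared norm of the projection of $q$ orthogonal to $g$. The covariance eigenvalues $\lambda_i$ of this projection are at most $\beta^{-2}$, and their sum is $EB-O(1)\ge cT$. By concavity of the logarithm,
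$$Ee^{-s\tilde B}\le\prod_i(1+2s\lambda_i)^{-1/2}\le(1+2s\beta^{-2})^{-c'T}.$$
Integration against $s^{l-1}/\Gamma(l)$ gives $E\tilde B^{-l}\le(C/T)^l$ for $1\le l\le c'T/3$. By (ii), $\|\tilde N\|_l\le Cl\sqrt T$. Now apply the Cauchy-Schwarz inequality to (5.1). ∎

For an estimator $\delta$ and $p\ge1$, put
$$R_p(\delta,\theta)=\frac{E_\theta|\delta-\beta|^p}{(2\beta/T)^{p/2}\mu_p},\qquad\mu_p=E|Z|^p,\qquad Z\sim N(0,1).$$
Convergence of the $p$-th absolute moment to its Gaussian value means that $R_p\to1$.

**Theorem 5.2:** *Fix $L>0$. As $T\to\infty$, uniformly for $\theta\in\Theta$, $1\le p\le L\sqrt T$ and $0\le r\le p+LT^{1/3}$,*
$$R_p\Big(\tilde\beta_T-\frac rT,\theta\Big)=(1+o(1))\cosh\Big(\frac{(p-r)\sqrt p}{\sqrt{2\beta T}}\Big)\exp\Big\{\frac{p^2+6pr-r^2}{8\beta T}\Big\}.$$

**Proof:** It suffices to argue along sequences of $(T,\theta,p,r)$ on which $p$ either converges or tends to infinity. By Lemma 5.1 and the martingale central limit theorem, $N\sqrt{2\beta/T}$ is asymptotically standard normal along any parameter sequence in a compact set. If $p$ converges, then $r=o(\sqrt T)$, and both sides tend to 1 by (5.1) and Lemma 5.1.

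Let $p\to\infty$. Put
$$\varepsilon=\sqrt{\frac2{\beta T}},\qquad s=\frac{r\varepsilon}2,\qquad\chi=\frac{\tilde\beta_T-r/T-\beta}{\beta\varepsilon},$$
so that $R_p=E|\chi|^p/\mu_p$. We may assume that $p\varepsilon$ and $s$ converge. Fix a sign $j=\pm1$. To evaluate $E(j\chi)_+^p$, set
$$z=j\sqrt p,\qquad\gamma=\beta(1+\varepsilon z),$$
and change the measure from $P_{m,\beta}$ to $P_{m,\gamma}$. Note that $\varepsilon z\to0$.

Let $N_\gamma=N+(\gamma-\beta)B$ and $\tilde N_\gamma=\tilde N+(\gamma-\beta)\tilde B$ be the versions of $N$ and $\tilde N$ at $\gamma$. Define
$$\nu=\beta\varepsilon N_\gamma,\qquad b=\beta^2\varepsilon\Big(B-\frac T{2\gamma}\Big),$$
and define $\tilde\nu,\tilde b$ in the same way from $\tilde N_\gamma,\tilde B$. Put
$$M=|\nu|+|\tilde\nu|+|b|+|\tilde b|,\qquad\Omega_T=\{\varepsilon M\le\tfrac12\}.$$
Since $\gamma-\beta\to0$, Lemma 5.1(ii) shows that $\Omega_T^c$ has probability at most $Ce^{-cT}$ under both measures. By Lemma 5.1(iii) and $p\log T=o(T)$,
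$$E_{m,\beta}\big[|\chi|^p;\Omega_T^c\big]\le(C\sqrt T)^pe^{-cT/2}\le e^{-cT/4}.\tag{5.2}$$

We have $\chi=z+\xi-s$, where
$$\xi=-\frac{\tilde\nu}{(1+\varepsilon z)^{-1}+\varepsilon\tilde b},\qquad\text{and}\qquad\frac{dP_{m,\beta}}{dP_{m,\gamma}}=\exp\Big\{z\nu-\frac p{2(1+\varepsilon z)}-\frac{p\varepsilon b}2\Big\}.$$
Therefore
$$E_{m,\beta}\big[(j\chi)_+^p;\Omega_T\big]=p^{p/2}\exp\Big\{-zs-\frac p{2(1+\varepsilon z)}\Big\}E_{m,\gamma}[\Lambda;\Omega_T],\tag{5.3}$$
where
$$\Lambda=\Big(1+\frac{\xi-s}z\Big)_+^p\exp\Big\{z(\nu+s)-\frac{p\varepsilon b}2\Big\}\le\exp\Big\{z(\xi+\nu)-\frac{p\varepsilon b}2\Big\}.$$
On $\Omega_T$ we have $\xi=-(1+\varepsilon z)\tilde\nu+O(\varepsilon M^2)$. Also $\nu-\tilde\nu=\beta\varepsilon\rho\omega$, with $\omega$ now taken at $\gamma$. Hence
$$z(\xi+\nu)=-p\varepsilon\tilde\nu+O\big(\varepsilon|z|(M^2+|\rho\omega|)\big).\tag{5.4}$$
Under $P_{m,\gamma}$, the variable $M1_{\Omega_T}$ has uniformly Gaussian tails and $\rho\omega$ has uniformly exponential tails. Since $\varepsilon z\to0$, it follows that $\Lambda1_{\Omega_T}$ is bounded in $L^2$.

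Under the same measure $\nu$ is asymptotically standard normal. Moreover $\tilde\nu$, $b$ and $-\xi$ all equal $\nu+o_P(1)$. For $b$ this follows from (3.4) and Lemma 5.1(i). Expanding the logarithm and using (5.4), we get
$$\log\Lambda=-\tfrac32p\varepsilon\nu-\tfrac12(\nu+s)^2+o_P(1).$$
By uniform integrability and a Gaussian integral,
$$E_{m,\gamma}[\Lambda;\Omega_T]=\frac{1+o(1)}{\sqrt2}\exp\Big\{\frac14\Big(\frac32p\varepsilon+s\Big)^2-\frac{s^2}2\Big\}.$$
Finally, $\mu_p\sim\sqrt2\,p^{p/2}e^{-p/2}$ and $p/(1+\varepsilon z)=p-p\varepsilon z+p^2\varepsilon^2+o(1)$. So (5.3), divided by $\mu_p$, equals
$$\frac{1+o(1)}2\exp\Big\{\frac{z(p-r)\varepsilon}2+\frac{\varepsilon^2}{16}(p^2+6pr-r^2)\Big\}.$$
Add the two signs and use (5.2). ∎

With $r=0$, the theorem shows that $\sup_{1\le p\le p_T}|R_p(\tilde\beta_T,\theta)-1|\to0$ if and only if $p_T=o(T^{1/3})$. It also gives the constant for the MLE stated in the Introduction. We now show what the best estimator can do.

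**Theorem 5.3:** *Let $H\in(\frac12,1)$, $x_0\in\mathbb R$ and $c>0$. The infima below are over all estimators based on the record.*

*(i) For all even orders up to $cT^{1/3}$ simultaneously,*
$$\lim_{T\to\infty}\ \inf_\delta\ \sup_{\theta\in\Theta}\ \max_{\substack{2\le p\le cT^{1/3}\\p\text{ even}}}R_p(\delta,\theta)=\cosh\sqrt{\frac{c^3}{32\beta_1}}.$$
*The limit is attained by $\tilde\beta_T-\frac34cT^{-2/3}$.*

*(ii) For a single order $p$ with $p/\sqrt T\to c$,*
$$\lim_{T\to\infty}\ \inf_\delta\ \sup_{\theta\in\Theta}R_p(\delta,\theta)=\exp\Big\{\frac{3c^2}{4\beta_1}\Big\}.$$
*The limit is attained by $\tilde\beta_T-p/T$.*

**Proof:** The upper bounds follow from Theorem 5.2. For (ii) take $r=p$. For (i) put $\bar p=cT^{1/3}$ and $r=3\bar p/4$, and note that $\max_{0\le p\le\bar p}|p-r|\sqrt p=\bar p^{3/2}/4$.

For the lower bounds, fix $m$ with $(m+x_0)\beta_1\in(\alpha_1,\alpha_2)$. Take $\beta'>\beta_1$ so close to $\beta_1$ that $((m+x_0)\beta,\beta)\in\Theta$ for all $\beta\in[\beta_1,\beta']$. Give $\beta$ the uniform prior on this interval. By (3.3), the posterior is the law $N(\hat\beta,1/B)$ conditioned on the interval, where $\hat\beta=(T/2-D)/B=\beta-N/B$. On the interval, its density is at least the unconditioned normal density.

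By Lemma 5.1, with probability tending to one under the mixture,
$$\beta_1+T^{-1/8}\le\hat\beta\le\beta'-T^{-1/8},\qquad|D|\le T^{(1-h)/2}.$$
We work on this event. All error terms below are uniform on it and do not depend on $\delta$. Put $\epsilon=1/(\hat\beta\sqrt B)$, so that $\epsilon^2\sim2/(\hat\beta T)$. Write $\beta=\hat\beta(1+\epsilon x)$ and $\delta=\hat\beta(1-\epsilon s)$. Then
$$\frac{|\delta-\beta|^p}{(2\beta/T)^{p/2}}=|x+s|^p(1+\epsilon x)^{-p/2}\Big(1-\frac{2D}T\Big)^{-p/2}.$$

Let $p\to\infty$ with $p=O(\sqrt T)$. The last factor tends to one. Put $y=x+p\epsilon/2$, and keep only the set $A_p=\{y:\ ||y|-\sqrt p|\le p^{1/4}\}$. On this set $\epsilon x=O(T^{-1/4})$, so $\beta$ lies in $[\beta_1,\beta']$. If $\varphi$ is the standard normal density, Taylor's formula gives, on $A_p$,
$$(1+\epsilon x)^{-p/2}\varphi(x)=(1+o(1))\,e^{3p^2\epsilon^2/8}\varphi(y).$$
The posterior mean of the loss defining $R_p$ is therefore at least
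$$(1-o(1))\,e^{3p^2\epsilon^2/8}\,\Psi_p\big(\sqrt p\,(s-p\epsilon/2)\big),\qquad\Psi_p(t)=\frac1{\mu_p}\int_{A_p}\Big|y+\frac t{\sqrt p}\Big|^p\varphi(y)\,dy.\tag{5.5}$$

Under the symmetric density $|y|^p\varphi(y)/\mu_p$, the variable $y^2$ is chi-square with $p+1$ degrees of freedom. So $A_p$ has probability tending to one, and $\Psi_p(t)\to\cosh t$ locally uniformly. Each $\Psi_p$ is even and convex. Hence, for every fixed $L$,
$$\Psi_p(t)\ge\cosh(\min(|t|,L))-o(1)\quad\text{uniformly in }t\in\mathbb R.\tag{5.6}$$

For (ii), (5.5) and (5.6) bound the Bayes risk below by $\exp\{3c^2/(4\beta')\}-o(1)$.

For (i), choose an even $p$ with $4p\le\bar p$ and $4p\sim\bar p$. Average the losses of orders $4p$ and $p$ with weights $\frac13$ and $\frac23$. The corresponding arguments in (5.5) are
$$t_1=2\sqrt p\,(s-2p\epsilon),\qquad t_2=\sqrt p\,(s-p\epsilon/2).$$
Whatever the value of $s$,
$$\tfrac13|t_1|+\tfrac23|t_2|\ge\tfrac13(2t_2-t_1)=p^{3/2}\epsilon\ge\sqrt{\frac{c^3}{32\beta'}}-o(1).$$
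For large fixed $L$, the final bound remains true after $|t_1|$ and $|t_2|$ are truncated at $L$. By (5.6) and the convexity of $\cosh$, the averaged Bayes risk is at least $\cosh\sqrt{c^3/(32\beta')}-o(1)$.

In both cases the minimax risk is at least the Bayes risk. Letting $\beta'\downarrow\beta_1$ completes the proof. ∎

**Remarks:** At a given tolerance for the largest moment ratio, the best estimator extends the range of orders covered by the MLE by exactly the factor $16^{1/3}$, asymptotically. The constants of this section are exact. The best constant in Theorem 4.1(ii) is only shown to lie between $\sqrt2$ and 25, and we do not claim that the rate in Theorem 4.1(iii) is optimal.
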